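# A Bent Scalpel: The Exact Error Floor of Preconditioned Gradient Surgery

Claude

*Autonomous unpublished manuscript*

## Abstract

Bloop (Hsieh et al., 2024) adds to the gradient of a main loss $\lambda$ times the part of an auxiliary gradient that is orthogonal to a moving average of main gradients. This direction is meant to be passed to any optimizer, but its convergence guarantee covers only SGD. We determine how much of the guarantee survives preconditioning. Consider smooth, possibly nonconvex losses that are bounded below and have bounded gradients, with auxiliary gradient at most $B$. Under a preconditioner of condition number $\kappa$, the worst-case floor of the average squared main gradient is exactly

$$\frac{(\kappa-1)^4}{16\,\kappa\,(\kappa+1)^2}\,\lambda^2B^2 .$$

The original tuning reaches this floor at rate $T^{-1/4}$. No constant step size and averaging parameter give a lower one, even with exact gradients. For $\kappa\ge22$, the floor is worse than that of simply adding the losses. We also give a convex example in the plane on which Bloop with Adam increases both losses at every step. Finally, we show that a continuous, orthogonally equivariant surgery rule fails under the preconditioner as soon as it tilts the main gradient beyond a critical angle.

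## 1. Introduction

Many training problems have a main loss $f=L_{\rm main}$ and an auxiliary loss $h=L_{\rm aux}$ of lower priority. *Mixed training* minimizes $f+\lambda h$, and so gives up some of the first to improve the second. Bloop (Hsieh et al., 2024) targets the simple bilevel problem

$$\min h(\theta)\quad\text{s.t.}\quad \theta\in\arg\min f .$$

It keeps only the component of $\nabla h$ that is orthogonal to an exponential moving average (EMA) of the gradients of $f$. With SGD, the average of $\mathbb E\|\nabla f\|^2$ over $T$ steps is then $O(T^{-1/4})$ for every fixed $\lambda$.

**Surgery, then an optimizer.** The Bloop algorithm accepts an arbitrary optimizer, and three of the five main experiments of Hsieh et al. use Adam. It is therefore natural to try to extend their theorem beyond SGD. There is some reason for hope, since an invertible preconditioner does not change the points at which the direction vanishes.

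**From one step to a whole run.** Recent work shows that an optimizer can turn a direction produced by surgery into a step that increases a loss (Xiao et al., 2026; Zhu et al., 2026). This does not settle convergence, since many convergent methods take some ascent steps. When both losses are bounded below, it is not clear whether the harmful steps can recur forever, or how much they can cost.

**Contributions.** Section 2 gives a Lyapunov inequality for preconditioned Bloop. Section 3 contains three results.

- With Adam, or with any fixed preconditioner that is not a multiple of the identity, Bloop can increase both losses at every step. The losses are convex and share a minimizer (Theorem 1).
- For smooth losses that are bounded below and have bounded gradients, we find the worst-case error floor under preconditioning, including its constant (Theorem 2). This is our main result.
- We extend the obstruction to every continuous, orthogonally equivariant rule that exceeds a critical angle (Theorem 3). Rules that preserve the main loss's first-order decrease and stay within this angle fail on a quadratic bilevel problem (Corollary 4).

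Section 4 discusses earlier work.

## 2. Preconditioned Bloop

### 2.1 Setting

Write $g_t=\nabla f(\theta_t)$ and $a_t=\nabla h(\theta_t)$, with $\theta_t\in\mathbb R^p$, and let $\hat g_t,\hat a_t$ be their mini-batch estimates. Let

$$\pi(a;m)=a-\frac{\langle a,m\rangle}{\|m\|^2}\,m,\qquad \pi(a;0)=a .$$

For $\lambda>0$, a step size $\eta>0$ and an EMA parameter $\rho\in(0,1]$, preconditioned Bloop is

$$d_t=\hat g_t+\lambda\pi(\hat a_t;m_t),\qquad \theta_{t+1}=\theta_t-\eta P_td_t,\qquad m_{t+1}=(1-\rho)m_t+\rho\hat g_t. \tag{1}$$

The EMA starts at a separate mini-batch gradient of $f$ at $\theta_0$. An instance is *noiseless* if all gradients are exact, in which case $m_0=g_0$.

The matrices $P_t$ are symmetric, with $I\preceq P_t\preceq\kappa I$. We set

$$\bar\kappa=\frac{\kappa+1}2,\qquad \delta=\frac{\kappa-1}{\kappa+1},\qquad F(\kappa)=\frac{\delta^4}{4(1-\delta^2)}=\frac{(\kappa-1)^4}{16\kappa(\kappa+1)^2}.$$

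Each such matrix can be written as $\bar\kappa(I+\delta S)$ with $\|S\|\le1$.

An instance belongs to the class $\mathcal F(K,B)$ if:

- $f$ and $h$ have $K$-Lipschitz gradients;
- $\|\nabla f\|\le K$ and $\|\nabla h\|\le B$ everywhere;
- $f(\theta_0)-\inf f\le K$ and $h(\theta_0)-\inf h\le K$;
- the mini-batch gradients are conditionally unbiased, with variance at most $K^2$.

Noiseless instances in this class meet all four assumptions that Hsieh et al. place on the losses and directions in their nonconvex guarantee.

### 2.2 Main intuition

With SGD, the main loss is a Lyapunov function, up to EMA and step-size errors. Under preconditioning, this role passes to the mixture $f+\frac{\delta^2}{2}\lambda h$.

**Lemma 1.** *Let $g,b\in\mathbb R^p$, and put $d=g+\pi(b;g)$ and $w=g+\frac{\delta^2}2b$. For every symmetric $P$ with $I\preceq P\preceq\kappa I$,*

$$\frac2{\bar\kappa}\langle w,Pd\rangle\ \ge\ (1-\delta^2)\|g\|^2-\frac{\delta^4}4\|b\|^2 .$$

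With $b=\lambda\nabla h$, the mixture decreases to first order whenever $\|\nabla f\|^2>F(\kappa)\lambda^2B^2$. Our lower bound alternates between two configurations of the gradients for which the inequality is an equality. In the first, the main loss rises. In the second, it falls again, while the auxiliary loss barely changes in either. Neither loss is ever exhausted, so the alternation can continue indefinitely.

## 3. Theoretical Analysis

The proofs are in Appendix A.

### 3.1 Divergence on convex losses

By Adam we mean the bias-corrected method of Kingma and Ba (2015), applied to the directions $d_t$.

**Theorem 1 (Both losses increase).** *Let $p=2$ and $\lambda>0$. Let the optimizer be either Adam, with any $\beta_1,\beta_2\in[0,1)$ and $\epsilon\ge0$, or a fixed $P\succ0$ that is not a multiple of $I$. There exist convex, smooth, Lipschitz losses $f,h$ with a common minimizer, a constant $c>0$, and a nonempty open set $U$ with the following property. For every $\theta_0\in U$, every $\rho$, and all step sizes $\eta_t>0$, noiseless Bloop satisfies*

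$$f(\theta_{t+1})\ge f(\theta_t)+c\eta_t,\qquad h(\theta_{t+1})\ge h(\theta_t)+c\eta_t\qquad\text{for all }t.$$

Here is an explicit case. Let $H$ be the Huber function, equal to $s^2/2$ for $|s|\le1$ and to $|s|-\frac12$ otherwise. Take

$$f=H(x-2y),\qquad \lambda h=H(16x-17y).$$

Where both arguments exceed $1$, the Bloop direction is $(1,-2)+(6,3)=(7,1)$. Adam with $\epsilon=0$ turns it into the step $-\eta_t(1,1)$, which increases each argument by $\eta_t$. The EMA equals the true gradient throughout, so a better gradient estimate would not help.

### 3.2 The exact error floor

**Theorem 2 (Error floor).** *Let $\lambda,B>0$.*

*(a) Let $\kappa\ge1$ and $0<\eta\le\rho\le1$, and suppose that each $P_t$ is determined before the $t$-th mini-batch is drawn. On every instance in $\mathcal F(K,B)$, iteration (1) satisfies*

$$\frac1T\sum_{t<T}\mathbb E\|g_t\|^2\le F(\kappa)\lambda^2B^2+O\Big(\frac1{\eta T}+\sqrt\rho+\frac\eta\rho\Big),$$

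*where the implied constant depends only on $K,B,\lambda,\kappa$.*

*(b) Let $p\ge2$, and let $P_t=P$ be any fixed symmetric matrix with extreme eigenvalues $1$ and $\kappa>1$. For every $\varepsilon\in(0,1)$, there is a $K$ with the following property. For all $\eta>0$ and $\rho\in(0,1]$, some noiseless instance in $\mathcal F(K,B)$ has*

$$\frac1T\sum_{t<T}\|g_t\|^2\ge(1-\varepsilon)F(\kappa)\lambda^2B^2\qquad\text{for all }T\ge \frac K{\min(\eta,\rho)} .$$

The tuning $\eta=T^{-3/4}$, $\rho=T^{-1/2}$ of Hsieh et al. makes the remainder in (a) $O(T^{-1/4})$. At $\kappa=1$ the floor is zero and we recover their rate. For every $\kappa>1$, part (b) rules out convergence to zero that is uniform over the class. The instance in (b) is nonconvex and depends on $\eta$ and $\rho$, but the class containing it does not.

Mixed training provides a useful comparison. With the same preconditioners, the usual descent argument applied to $f+\lambda h$ drives the average of $\mathbb E\|g_t+\lambda a_t\|^2$ to zero. Its floor is therefore at most $\lambda^2B^2$ for every $\kappa$. For Bloop, the factor multiplying $\lambda^2B^2$ is as follows.

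| $\kappa$ | $\to1$ | $3$ | $22$ | $\to\infty$ |
|---|---|---|---|---|
| $F(\kappa)$ | $\sim(\kappa-1)^4/64$ | $1/48$ | $\approx1.04$ | $\sim\kappa/16$ |

Surgery thus protects the main loss well under mild preconditioning. For $\kappa\ge22$, its worst case is worse than that of no surgery at the same $\lambda$, by a factor that grows without bound.

### 3.3 Other surgery rules

We next ask whether a different formula could avoid the problem. A *rule* is a continuous map $D(g,a;m)\in\mathbb R^p$, defined for $g,m\ne0$, such that

$$D(Qg,Qa;Qm)=QD(g,a;m)\qquad\text{for every orthogonal }Q.$$

It is run by setting $d_t=D(g_t,a_t;m_t)$ in (1). Bloop is a rule, and so is any continuous combination of $g$ and $a$ whose coefficients depend only on their norms and inner product.

Write $D(g,a)=D(g,a;g)$. We call the rule *$\delta$-aligned* if

$$\langle D(g,a),g\rangle\ge\delta\,\|D(g,a)\|\,\|g\|\qquad\text{for all }g\neq0\text{ and all }a .$$

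**Theorem 3 (Critical angle).** *Let $p\ge2$, let $P$ be symmetric with extreme eigenvalues $1$ and $\kappa>1$, and let $D$ be a rule.*

*(a) If $D$ is $\delta$-aligned, then $\langle g,PD(g,a)\rangle\ge0$ for all $g\ne0$ and all $a$.*

*(b) Otherwise, there are $c,K,B>0$ such that, for all $0<\eta\le\rho\le1$, some noiseless instance in $\mathcal F(K,B)$ has $\|g_t\|\ge c$ for every $t$.*

Part (a) is the classical Kantorovich bound on the angle by which $P$ can turn a vector. Part (b) says that a single violation of this angle, at any pair of gradients, can be turned into an infinite run that never approaches stationarity. It applies, for every $\kappa>1$, to the dynamic barrier baseline of Hsieh et al., which equals $g+\lambda a$ when $a\perp g$.

Bloop was derived from the requirement that the main loss decrease as it would under gradient descent:

$$\langle D(g,a),g\rangle=\|g\|^2. \tag{2}$$

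**Corollary 4.** *Let $p=2$ and $\kappa>1$, and let $D$ be a rule satisfying (2). Either the failure in Theorem 3(b) occurs, or the following holds. On the losses*

$$f=\tfrac12x^2,\qquad h=\tfrac12\big((x-1)^2+y^2\big),$$

*the iteration $\theta_{t+1}=\theta_t-\eta D(g_t,a_t)$, with $0<\eta<1$ and $x_0\ne0$, satisfies*

$$|y_t-y_0|\le\frac{2\sqrt\kappa}{\kappa-1}\,|x_0|\qquad\text{for all }t.$$

*In the second case it misses the bilevel solution $(0,0)$ whenever $|y_0|$ exceeds this bound.*

These are the losses that Hsieh et al. use to illustrate the advantage of Bloop. No rule satisfying (2) both solves this example from all starting points with $x_0\ne0$ and keeps a convergence guarantee under a non-scalar preconditioner.

## 4. Related Works

Bloop is close to the dynamic barrier method of Gong et al. (2021). Cao et al. (2025) proved discrete-time stationarity rates for that method at both levels. Ahmadi et al. (2026) and Cortild et al. (2026) treated stochastic variants. These works take unpreconditioned steps, and our results do not conflict with their guarantees.

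The closest work concerns the mismatch between a surgery direction and the update applied by the optimizer. Xiao et al. (2026) characterize the affine maps that preserve the cone of common descent directions. They also measure how often optimizers leave this cone, and project the update back onto it. Zhu et al. (2026) give a diagonal preconditioner that destroys feasibility, and Hattler et al. (2026) discuss the same effect for Adam. Hu et al. (2026) study a related failure in continual learning. The observation that preconditioning breaks the geometry of surgery belongs to this literature. The cone-preservation results concern one update. To our knowledge, the long-run floor and the nonconvergence theorem for general rules are new.

The classical counterexample for Adam (Reddi et al., 2018) uses a changing or random loss. Theorem 1 uses exact gradients of fixed losses.

Our lower bounds prescribe the gradients first and build the functions afterwards. This idea is familiar from Cartis et al. (2010) and from smooth interpolation (Taylor et al., 2017). Goujaud et al. (2023) use cycles to disprove convergence of first-order methods. Here two losses must be built along the same trajectory, both bounded below, with a sharp bound on the auxiliary gradient. We give a direct construction.

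## Discussion

The floor disappears if the projection uses the preconditioner. In the spirit of the update-level corrections above, replace $\pi$ in (1) by

$$\pi_t(a;m)=a-\frac{\langle a,P_tm\rangle}{\langle m,P_tm\rangle}\,m,\qquad \pi_t(a;0)=a.$$

Then $\langle m,P_t\pi_t(a;m)\rangle=0$ and $\|\pi_t(a;m)\|\le\sqrt\kappa\|a\|$. Hence

$$\langle g_t,P_t\mathbb E_td_t\rangle\ge\|g_t\|^2-\kappa^{3/2}\lambda B\|g_t-m_t\|,$$

where $\mathbb E_t$ conditions on the past. The proof in Appendix A.2, applied to $f$ alone, now gives Theorem 2(a) with no floor. Letting $\lambda$ tend to zero is another way to remove it.

Several questions remain. We have not computed the exact floor for convex losses. Theorems 2 and 3 assume constant $\eta$ and $\rho$. Theorem 2 does not cover Adam itself, which uses momentum and a preconditioner that depends on the current batch. Finally, our results are worst-case statements, and do not say how often these trajectories arise in neural network training.

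## Appendix A. Proofs

### A.1 Proof of Theorem 1

When its input is constantly equal to $d$, the optimizer takes the step $-\eta_t\Phi(d)$. Here $\Phi(d)=Pd$ for a fixed preconditioner, and $\Phi(d)_i=d_i/(|d_i|+\epsilon)$ for Adam.

Choose $d$ linearly independent of $\Phi(d)$. For $P$, any non-eigenvector works. For Adam, $d=(7,1)$ works. Pick a unit vector $n$ with $\langle n,d\rangle>0>\langle n,\Phi(d)\rangle$, and put

$$g=\langle n,d\rangle n,\qquad a=\frac{d-g}\lambda+Mg .$$

Then $\langle g,\Phi(d)\rangle<0$, and also $\langle a,\Phi(d)\rangle<0$ for large $M$. Since $d-g\perp g$, we have $g+\lambda\pi(a;g)=d$.

Let $f(\theta)=H(\langle g,\theta\rangle)$ and $h(\theta)=H(\langle a,\theta\rangle)$. Both are minimized at $0$. The open set

$$U=\{\theta:\langle g,\theta\rangle>1,\ \langle a,\theta\rangle>1\}$$

contains $-s\Phi(d)$ for large $s$. It is invariant under positive steps along $-\Phi(d)$, and the two gradients equal $g$ and $a$ on it. By induction, $\theta_t\in U$, $m_t=g$ and $d_t=d$ for all $t$. The claim follows with $c=\min\{-\langle g,\Phi(d)\rangle,-\langle a,\Phi(d)\rangle\}$. ∎

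### A.2 Proof of Lemma 1 and Theorem 2(a)

**The Lyapunov inequality.** Write $P=\bar\kappa(I+\delta S)$. Since $\|w+\delta Sd\|^2\ge0$ and $\|S\|\le1$,

$$\frac2{\bar\kappa}\langle w,Pd\rangle\ge2\langle w,d\rangle-\|w\|^2-\delta^2\|d\|^2 .$$

Let $u=\pi(b;g)$. Using $u\perp g$ and $\langle b,u\rangle=\|u\|^2$, we get

$$\begin{aligned}
2\langle w,d\rangle&=2\|g\|^2+\delta^2\langle b,g\rangle+\delta^2\|u\|^2,\\
\|w\|^2&=\|g\|^2+\delta^2\langle b,g\rangle+\tfrac{\delta^4}4\|b\|^2,\\
\|d\|^2&=\|g\|^2+\|u\|^2.
\end{aligned}$$

Substitution proves Lemma 1.

**The EMA error.** Let $e_t=g_t-m_t$ and $\xi_t=\hat g_t-g_t$. Then

$$e_{t+1}=(1-\rho)e_t-\rho\xi_t+(g_{t+1}-g_t).$$

We have $\mathbb E_t\|d_t\|^2=O(1)$, so $g_{t+1}-g_t$ has $L^2$ norm $O(\eta)$. Unroll the recursion, using orthogonality of the martingale differences $\xi_t$ and the triangle inequality for the other terms. This gives

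$$\big(\mathbb E\|e_t\|^2\big)^{1/2}\le K(1-\rho)^t+K\sqrt\rho+O(\eta/\rho).$$

The right side is $O(1)$ because $\eta\le\rho$. Therefore

$$\frac1T\sum_{t<T}\mathbb E\big[\|e_t\|+\|e_t\|^2\big]=O\Big(\frac1{\rho T}+\sqrt\rho+\frac\eta\rho\Big). \tag{3}$$

**Descent of the mixture.** Let $W=f+\frac{\delta^2}2\lambda h$. Apply Lemma 1 to the pair $(m_t,\lambda a_t)$, and call the resulting vectors $\tilde d$ and $\tilde w$. Both have norm $O(1+\|e_t\|)$. Since $\pi$ is linear in its first argument and $m_t$ depends only on the past,

$$\mathbb E_td_t=\tilde d+e_t,\qquad \nabla W(\theta_t)=\tilde w+e_t .$$

Also $\|m_t\|^2\ge\|g_t\|^2-2K\|e_t\|$. Hence

$$\frac2{\bar\kappa}\langle\nabla W(\theta_t),P_t\mathbb E_td_t\rangle\ge(1-\delta^2)\big(\|g_t\|^2-F(\kappa)\lambda^2B^2\big)-O\big(\|e_t\|+\|e_t\|^2\big).$$

By smoothness, and because $P_t$ depends only on the past,

$$\mathbb E_tW(\theta_{t+1})\le W(\theta_t)-\eta\langle\nabla W(\theta_t),P_t\mathbb E_td_t\rangle+O(\eta^2).$$

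Sum over $t$, and use $W(\theta_0)-\inf W=O(1)$ together with (3). The terms $\eta$ and $1/(\rho T)$ are absorbed by $\eta/\rho$ and $1/(\eta T)$, respectively. ∎

### A.3 Building losses from two configurations

**Reduction to the plane.** Let $E$ be the plane spanned by eigenvectors of $P$ for the eigenvalues $1$ and $\kappa$. A rule maps inputs in $E$ into $E$, by equivariance under the reflection that fixes $E$. Any pair $(g,a)$ can be moved into $E$ by an orthogonal map. Losses on $E$ extend to $\mathbb R^p$ by being constant along $E^\perp$. For the lower bounds, we may thus assume

$$\theta=(x,y),\qquad P=\operatorname{diag}(1,\kappa)=\bar\kappa(I+\delta S),\qquad S=\operatorname{diag}(-1,1).$$

Two plane vectors of equal norm are exchanged by a reflection, and all reflections are conjugate by rotations. This gives the following fact.

> (R) If $\|u\|=\|v\|$, there is a rotation $Q$ with $SQu=Qv$.

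**States.** A *state* is a pair $z=(g,a)$ with $g\ne0$. Its velocity, and the rates of change of the two losses, are

$$V(z)=-PD(z),\qquad \dot f(z)=\langle g,V(z)\rangle,\qquad \dot h(z)=\langle a,V(z)\rangle .$$

Replacing $z$ by $-z$ negates $V$ and preserves both rates. On the open set $\mathcal Z^+=\{z:V_x(z)>0\}$, define the slopes

$$\phi=\dot f/V_x,\qquad \psi=\dot h/V_x.$$

By a *path* we mean a smooth path that is constant near its endpoints.

**Lemma 2.** *If $D(z)\neq0$ for all states $z$, then any two states in $\mathcal Z^+$ are joined by a path in $\mathcal Z^+$.*

*Proof.* Join the two states by a continuous curve $z(s)$ of states. The directions of $D$ at its endpoints lie in the half-circle $\{n:\|n\|=1,\ n_x<0\}$. Join these directions by a curve $n(s)$ in that half-circle.

Let $Q(s)$ be the rotation taking the direction of $D(z(s))$ to $n(s)$. It is continuous in $s$, and is the identity at both endpoints. So $Q(s)z(s)$ joins the two states within $\mathcal Z^+$. Since $\mathcal Z^+$ is open, this curve can be smoothed. ∎

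**Lemma 3.** *Let $D$ be a rule, and let $\Gamma$ be a path in $\mathcal Z^+$ from $z_1$ to $z_2$. Suppose that $q_1,q_2>0$ sum to one and satisfy*

$$q_1\dot f(z_1)+q_2\dot f(z_2)>0,\qquad q_1\dot h(z_1)+q_2\dot h(z_2)>0 .$$

*Let $B>\max_\Gamma\max(\|a\|,|\psi|)$ and $\varepsilon>0$. There is a $K$ such that, for all $0<\eta\le\rho\le1$, some noiseless instance in $\mathcal F(K,B)$ has the following properties.*

*(i) $(g_t,a_t)\in\Gamma$ for every $t$.*

*(ii) For every $T\ge K/\min(\eta,\rho)$,*

$$\frac1T\sum_{t<T}\|g_t\|^2\ge q_1\|g(z_1)\|^2+q_2\|g(z_2)\|^2-\varepsilon .$$

*If also $\dot f(z_1)>0$ and $\dot h(z_1)>0$, the conclusion holds for all $\eta>0$ and $\rho\in(0,1]$.*

*Proof.* We prescribe the gradients as periodic functions of $x$, run the algorithm on them, and then construct losses having these gradients at the iterates.

**Step 1: a periodic loop.** Put

$$\ell=\frac{q_1V_x(z_1)}{q_1V_x(z_1)+q_2V_x(z_2)} .$$

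For small $\iota>0$, define a smooth $1$-periodic loop $\gamma=(G,A)$ as follows. It equals $z_1$ on $[0,\ell-\iota]$ and follows $\Gamma$ on $[\ell-\iota,\ell]$. It equals $z_2$ on $[\ell,1-\iota]$ and follows $\Gamma$ backwards on $[1-\iota,1]$.

As $\iota\to0$, the integrals $\int_0^1\phi\circ\gamma$ and $\int_0^1\psi\circ\gamma$ have positive limits, by the hypothesis on $q_1,q_2$. Moreover,

$$\frac{\int_0^1\|G\|^2/(V_x\circ\gamma)}{\int_0^11/(V_x\circ\gamma)}\longrightarrow q_1\|g(z_1)\|^2+q_2\|g(z_2)\|^2 . \tag{4}$$

Fix $\iota$ small enough that both integrals are positive and the ratio is within $\varepsilon/2$ of its limit. By periodicity, there are $c_0>0$ and $C_0\ge0$ with

$$\int_0^\xi\phi\circ\gamma\ge c_0\xi-C_0,\qquad\int_0^\xi\psi\circ\gamma\ge c_0\xi-C_0\qquad\text{for all }\xi\ge0. \tag{5}$$

Under the additional hypothesis on $z_1$, we can take $C_0=0$. Indeed, as $\iota\to0$, each primitive converges uniformly on $[0,1]$ to a function that is affine on $[0,\ell]$ and on $[\ell,1]$, and positive at $\ell$ and at $1$. It coincides with this function on $[0,\ell/2]$. For small $\iota$, it is therefore at least $c_0\xi$ on $[0,1]$ for some $c_0>0$. Periodicity extends this to all $\xi\ge0$.

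**Step 2: the trajectory.** Let $N$ be large and set $R=N(1+\eta/\rho)$. Then $R\ge N$ and $\eta/R\le1/N$. Below, $o(1)$ denotes a quantity that tends to zero as $N\to\infty$, uniformly in $\eta,\rho,t$ and position. Constants in $O(1)$ are independent of all these variables and of $N$.

Starting from $\theta_0=0$ and $m_0=G(0)$, define

$$(g_t,a_t)=\gamma(x_t/R),\qquad v_t=-PD(g_t,a_t;m_t),\qquad\theta_{t+1}=\theta_t+\eta v_t,$$

and update $m_t$ as in (1). Let $\Lambda$ be a Lipschitz constant of $\gamma$, and let $M=1+\max_\Gamma\|V\|$. We claim that

$$\|m_t-g_t\|\le\frac{\Lambda M\eta}{\rho R}\le\frac{\Lambda M}N .$$

This holds at $t=0$. Suppose that it holds at $t$. For large $N$, we then have $m_t\ne0$, and uniform continuity of $D$ near the compact set $\{(g,a;g):(g,a)\in\Gamma\}$ gives $v_t=V(g_t,a_t)+o(1)$. In particular $\|v_t\|\le M$, so $\|g_{t+1}-g_t\|\le\Lambda M\eta/R$. The identity

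$$m_{t+1}-g_{t+1}=(1-\rho)(m_t-g_t)+(g_t-g_{t+1})$$

proves the claim at $t+1$.

It follows that $c_1\eta\le x_{t+1}-x_t\le M\eta$, where $c_1=\frac12\min_\Gamma V_x$. Since $\eta/R\le1/N$, we also have

$$v_t=V(\gamma(x/R))+o(1)\qquad\text{for }x\in[x_t,x_{t+1}]. \tag{6}$$

For any fixed continuous function $k$ on $\Gamma$, this yields

$$\eta\sum_{t<T}k(g_t,a_t)=\int_0^{x_T}\Big(\frac k{V_x}\big(\gamma(x/R)\big)+o(1)\Big)\,dx .$$

Apply this with $k=\|g\|^2$ and with $k=1$, and take the quotient. If $T\ge K/\min(\eta,\rho)$, then $x_T/R\ge c_1K/(2N)$, so the integrals cover many periods when $K/N$ is large. Choosing first $N$ and then $K$ large, the quotient is within $\varepsilon/2$ of the ratio in (4). Thus the prescribed sequence satisfies (i) and (ii).

**Step 3: interpolation.** Let $\sigma=(V_y/V_x)\circ\gamma$ and $J=1+\max|\sigma|$. Let $\bar y(x)$ be the piecewise linear function through the points $(x_t,y_t)$, extended to $x<0$ with slope $\sigma(x/R)$. By (6), $\bar y'=\sigma(x/R)+o(1)$ almost everywhere, so $\bar y$ is $J$-Lipschitz. Put

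$$Y(x)=\frac12\int_{x-1}^{x+1}\bar y,\qquad \omega=\bar y-Y .$$

Then $Y'$ is bounded by $J$ and is $J$-Lipschitz. Since $R\ge N$, it satisfies $Y'=\sigma(x/R)+o(1)$. The function $\omega$ is bounded by $J$ and is $2J$-Lipschitz.

Fix a bounded function $\chi$ with $\chi(s)=s$ on $[-J,J]$, such that $\chi'$ is Lipschitz and takes values in $[0,1]$. In the next two formulas, the components $G_x,G_y$ and the derivative $G_y'$ are evaluated at the horizontal coordinate divided by $R$. Define

$$\tilde f(x,y)=\int_0^x\Big(G_x+G_yY'-\frac{G_y'\,\omega}R\Big)+G_y\,\chi\big(y-Y(x)\big).$$

With $\chi$ and $\chi'$ evaluated at $y-Y(x)$, differentiation gives

$$\nabla\tilde f=\chi'\,G+(1-\chi')\,\big(G_x+G_yY',\,0\big)+\frac{G_y'}R\,\big(\chi-\omega,\,0\big). \tag{7}$$

Define $\tilde h$ in the same way, with $A$ in place of $G$. Formula (7) has three consequences.

- At $\theta_t$ we have $y_t-Y(x_t)=\omega(x_t)\in[-J,J]$, so $\chi=\omega$ and $\chi'=1$. Hence $\nabla\tilde f(\theta_t)=g_t$ and $\nabla\tilde h(\theta_t)=a_t$.
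- Every factor in (7) is bounded and Lipschitz, with constants $O(1)$. The same is therefore true of both gradients.
- We have $A_x+A_yY'=\psi(\gamma(x/R))+o(1)$. Thus $\nabla\tilde h$ is within $o(1)$ of a convex combination of $A$ and $(\psi,0)$. For large $N$, this gives $\|\nabla\tilde h\|\le B$ everywhere.

**Step 4: boundedness below.** The integrand defining $\tilde f$ is $\phi(\gamma(x/R))+o(1)$. By (5), for large $N$,

$$\tilde f(\theta_t)\ge c_0x_t-C_0R-o(1)\,x_t-O(1)\ge-\Delta,\qquad\text{where }\Delta=C_0R+O(1).$$

The same bound holds for $\tilde h$, and both functions are $O(1)$ at $\theta_0$. Now fix $N$. If $\eta\le\rho$, then $R\le2N$. Under the additional hypothesis, $C_0=0$. In either case, $\Delta$ is bounded independently of $\eta$ and $\rho$.

Let $\zeta(s)=s$ for $s\ge-\Delta$. Let $\zeta'$ go linearly from $0$ to $1$ on $[-\Delta-1,-\Delta]$, and vanish below this interval. Set $f=\zeta\circ\tilde f$ and $h=\zeta\circ\tilde h$.

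These functions are at least $-\Delta-1$. Their gradients are unchanged at the iterates and are nowhere larger in norm. The gradients remain Lipschitz with constant $O(1)$, because $\nabla\tilde f$ and $\nabla\tilde h$ are bounded. After enlarging $K$, the instance lies in $\mathcal F(K,B)$. By induction, the algorithm run on $f$ and $h$ produces exactly the sequence of Step 2. ∎

### A.4 Proof of Theorem 2(b)

**Two extremal states.** Write $b=\lambda a$. Choose $\tau\in(\delta/2,\delta/\sqrt2)$ and put $s=\sqrt{1-\tau^2}$. The equation

$$(1-\delta^2)r^2+\delta^2sr-\big(\delta^2\tau^2-\delta^4/4\big)=0 \tag{8}$$

has a positive root $r_1$ and a negative root $-r_2$. Their sizes satisfy

$$r_1r_2=\frac{\delta^2\tau^2-\delta^4/4}{1-\delta^2}\longrightarrow F(\kappa)\qquad\text{as }\tau\uparrow\delta/\sqrt2. \tag{9}$$

Let $s_1=s$ and $s_2=-s$, and define the state $z_i$ by

$$g=(r_i,0),\qquad b=(s_i,\tau).$$

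Then $\|b\|=1$, the projection is $u=\pi(b;g)=(0,\tau)$, and the Bloop direction is $d=(r_i,\tau)$. With $w=g+\frac{\delta^2}2b$, equation (8) says exactly that $\|w\|=\delta\|d\|$ in both states.

By (R), we can rotate each state so that $\delta Sd=-w$. Its velocity is then

$$V=-\bar\kappa(d-w)=\bar\kappa\Big(\frac{\delta^2}2b-u\Big),$$

and hence

$$\dot f(z_i)=\bar\kappa\,\frac{\delta^2}2\,r_is_i,\qquad\lambda\dot h(z_i)=\bar\kappa\Big(\frac{\delta^2}2-\tau^2\Big)>0. \tag{10}$$

**The slopes.** We have $(2d_x,0)=d-Sd=d+w/\delta$. The component of this vector along $u$ is $\tau(1+\delta/2)$, so

$$|V_x|=|d_x|\ge\tau/2\ge\delta/4.$$

Replacing $z_i$ by $-z_i$ if necessary, both states lie in $\mathcal Z^+$. By (10), $0<\lambda\psi(z_i)<1$ once $\tau$ is close enough to $\delta/\sqrt2$.

Bloop's direction, and therefore $\psi$, is positively homogeneous of degree one in the state. Fix $B'\in(0,B)$ and multiply both states by $\lambda B'$. They now satisfy

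$$\|g\|=\lambda B'r_i,\qquad\|a\|=B',\qquad|\psi|\le B'.$$

**The path.** Bloop's direction does not vanish when $g\ne0$, so Lemma 2 gives a path $\Gamma_0$ from $z_1$ to $z_2$ in $\mathcal Z^+$. For small $\mu>0$, both $\|a\|$ and $|\psi|$ are at most $B'$ on $\mu\Gamma_0$.

Let $\Gamma$ go radially from $z_1$ to $\mu z_1$, follow $\mu\Gamma_0$, and go radially from $\mu z_2$ to $z_2$. Parametrize each piece to be constant near its ends. By homogeneity, $\max(\|a\|,|\psi|)\le B'<B$ on all of $\Gamma$.

**Conclusion.** Take $q_1$ slightly larger than $r_2/(r_1+r_2)$, and let $q_2=1-q_1$. Then $q_1r_1>q_2r_2$. By (10), all hypotheses of Lemma 3 hold, including the additional one on $z_1$. As $q_1\downarrow r_2/(r_1+r_2)$,

$$q_1r_1^2+q_2r_2^2\longrightarrow\frac{r_2r_1^2+r_1r_2^2}{r_1+r_2}=r_1r_2 .$$

By (9), we can choose $B'$, $\tau$, $q_1$ and the tolerance in Lemma 3 so that its lower bound (ii) is at least $(1-\varepsilon)F(\kappa)\lambda^2B^2$. ∎

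### A.5 Proof of Theorem 3 and Corollary 4

**Part (a).** Writing $P=\bar\kappa(I+\delta S)$ with $\|S\|\le1$, we have

$$\langle g,PD\rangle\ge\bar\kappa\big(\langle g,D\rangle-\delta\|g\|\|D\|\big)\ge0.$$

**Part (b), when $D$ vanishes at a state.** Suppose that $D(g,a)=0$ with $g\ne0$. Take $f=\sin\langle g,\theta\rangle$, $h=\sin\langle a,\theta\rangle$ and $\theta_0=0$. The iterates never move, and $g_t=g$ for all $t$.

**Part (b), when $D$ vanishes at no state.** Work in the plane, as in Appendix A.3. Take a state with $\langle D,g\rangle<\delta\|D\|\|g\|$. By (R), rotate it so that $SD/\|D\|=-g/\|g\|$. Then

$$\dot f=\bar\kappa\big(\delta\|g\|\|D\|-\langle g,D\rangle\big)>0 .$$

A further small rotation makes $V_x\ne0$ while keeping $\dot f>0$. After a sign change if necessary, we obtain a state $z_1\in\mathcal Z^+$ with $\dot f(z_1)>0$.

For the second state, consider $g=(1,0)$ and $a=(\alpha,0)$. Equivariance under reflection in the first axis gives $D=(k(\alpha),0)$. The function $k$ is continuous and never zero, so it has constant sign. The rates at this state are

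$$(\dot f,\dot h)=-k(\alpha)\,(1,\alpha).$$

Take $\alpha=-M\operatorname{sign}k$ with $M>0$, and change the sign of the state if necessary to obtain $z_2\in\mathcal Z^+$. Then $|\dot f(z_2)|=|k(\alpha)|$ and $\dot h(z_2)=M|k(\alpha)|$. Choose the weights so that $q_2/q_1=\dot f(z_1)/(2|k(\alpha)|)$. This gives

$$\begin{aligned}
q_1\dot f(z_1)+q_2\dot f(z_2)&\ge\tfrac12q_1\dot f(z_1),\\
q_1\dot h(z_1)+q_2\dot h(z_2)&=q_1\big(\dot h(z_1)+\tfrac M2\dot f(z_1)\big).
\end{aligned}$$

Both quantities are positive for large $M$. Lemma 2 provides a path $\Gamma$ from $z_1$ to $z_2$. Lemma 3(i), with $B$ large enough, proves the claim with $c=\min_\Gamma\|g\|>0$. ∎

**Corollary 4.** If the failure in Theorem 3(b) does not occur, then $D$ is $\delta$-aligned. Together with (2), this gives $\|D\|\le\|g\|/\delta$ and $D-g\perp g$. Hence

$$\|D-g\|\le\frac{\sqrt{1-\delta^2}}\delta\,\|g\|=\frac{2\sqrt\kappa}{\kappa-1}\,\|g\| .$$

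For $f=x^2/2$, identity (2) gives $x_t=(1-\eta)^tx_0\ne0$. Therefore

$$|y_t-y_0|\le\frac{2\sqrt\kappa}{\kappa-1}\sum_{j\ge0}\eta|x_j|=\frac{2\sqrt\kappa}{\kappa-1}\,|x_0| .\qquad∎$$
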